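\documentclass[envcountsame]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\mathsc}[1]{{\normalfont\textsc{#1}}}
\newcommand{\Rev}{\mathsc{Rev}}
\newcommand{\SRev}{\mathsc{SRev}}
\newcommand{\BRev}{\mathsc{BRev}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Low}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\normone}[1]{\lVert #1\rVert_1}

\begin{document}
\title{A Short Proof for an Additive Buyer \\ with Independent Values and a Public Budget}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A seller offers $m$ items to one additive buyer who has independent item values and a publicly known budget $b$. Cheng, Gravin, Munagala and Wang proved that either pricing the items separately or pricing the grand bundle earns a constant fraction of the optimal revenue. We give a short, self-contained proof in the stronger form $\Rev^b \le \SRev^b + 6\,\BRev^b$. The proof draws two independent types and exchanges one coordinate between them. It uses no duality, no core-tail decomposition, no concentration bound, and no approximation theorem for buyers without budgets. The same argument covers independent values conditioned on an upper bound on their sum. A finer estimate in the last step replaces $6$ by $4$, which lowers the approximation factor from $11$ to $5$.
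\end{abstract}

\section{Introduction}

A posted price is the optimal way to sell one item to one buyer~\cite{Myerson}. With several items the optimal mechanism may be a complicated menu of lotteries, and Hart and Nisan~\cite{HN} asked how much is lost by using simple prices instead. For an additive buyer with independent values, Babaioff, Immorlica, Lucier and Weinberg~\cite{BILW} showed that the loss is a constant factor: one of separate selling and grand bundling always does well.

Cheng, Gravin, Munagala and Wang~\cite{CGMW} extended this guarantee to a buyer with a public budget $b$. A budget makes separate selling hard to analyze. The buyer solves a knapsack problem, so the revenue is not a sum over the items, and it can even fall when the values rise. Both proofs in~\cite{CGMW} therefore pass to a truncated distribution, bound its revenue without a budget, and transfer the bound back. This note answers the following question.

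\begin{quote}
\em Can the guarantee for a budgeted buyer be proved directly, from the incentive constraints and the original distribution?
\end{quote}

\subsection{Our Results and Techniques}

Write $\Rev^b$, $\SRev^b$ and $\BRev^b$ for the best revenue from an arbitrary mechanism, from item prices, and from a grand-bundle price, when the budget is $b$.

\begin{theorem}\label{thm:main}
For one additive buyer with public budget $b>0$ and independent nonnegative item values drawn from $V$,
\[
\Rev^b(V) \le \SRev^b(V) + 6\,\BRev^b(V).
\]
\end{theorem}

This implies both forms of the main theorem of~\cite{CGMW}, whose right-hand sides are $8\,\SRev^b+24\,\BRev^b$ and $5\,\SRev^b+6\,\BRev^b$. The complete proof is in Section~\ref{sec:public}.

The idea is to draw two independent types $v,v'$ and consider the event that their \emph{combined} value for all items is at most $b$. On this event the budget never binds. The event also survives the exchange of $v_j$ with $v'_j$, so we can still exploit independence after restricting to it. One such exchange produces both the item prices and the comparison with the grand bundle.

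The other two results of~\cite{CGMW} follow quickly (Sections~\ref{sec:weak} and~\ref{sec:private}).

\begin{corollary}\label{cor:weak}
Let $\widehat V$ be an independent distribution conditioned on the sum of the values being at most $c$. For one additive buyer with public budget $b>0$, we have $\Rev^b(\widehat V) \le \SRev^b(\widehat V) + 6\,\BRev^b(\widehat V)$.
\end{corollary}

\begin{corollary}\label{cor:private}
Let one additive buyer have independent values drawn from $V$ and a private budget drawn, independently of the values, from a continuous distribution $B$ with monotone hazard rate. Then $\Rev^B(V) \le 2e\,\big(\SRev^B(V) + 6\,\BRev^B(V)\big)$.
\end{corollary}

Appendix~\ref{apx:four} shows that $6$ can be replaced by $4$ in all three statements.

\subsection{Related Work}

\paragraph{\bf Simple Mechanisms.}
Without a budget, the factor $6$ of~\cite{BILW} rests on the core-tail decomposition of Li and Yao~\cite{LY}. Cai, Devanur and Weinberg~\cite{CDW} reproved it by duality. The factor has since been reduced to $5.2$~\cite{MS}, to $3$~\cite{GH}, and to $1+\pi^2/6$ by Huang~\cite{Huang}.

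Huang's paper is the closest to ours in method. It contains a short proof of $\Rev\le\SRev+2\,\BRev$ that avoids duality and the core-tail decomposition. That proof compares two independent types, and bounds the variation of ``total value minus utility'' by replacing their coordinates one after another. Cai, Li and Wu~\cite{CLW} use a related argument for consumer surplus. Huang's results are for a buyer without a budget, and in that case his constants are better than ours.

\paragraph{\bf Auctions for Budget-Constrained Buyers.}
Approximately optimal mechanisms under budgets were given in~\cite{CMM,DDW}, among other works. For Theorem~\ref{thm:main}, the simplest route we know from the literature is the first proof of~\cite{CGMW}, with Huang's theorem substituted for that of~\cite{BILW}. Besides a full proof of the budget-free theorem, that route needs three steps: a comparison with the distribution capped at $b$ in each coordinate, an exponential tail bound for the capped sum, and an approximate monotonicity property of $\SRev^b$. Our proof has none of these three steps, and a single weighted average does the work of the budget-free theorem.

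\paragraph{\bf Other Related Work.}
Several ingredients below are not ours. Lemma~\ref{lem:price} is Myerson's payment identity~\cite{Myerson} along one coordinate. Charging one item to a single-item mechanism and the others to their values goes back to~\cite{HN}, and underlies the benchmark of~\cite{CDW}. Exchanging a coordinate with an independent copy is a standard device, familiar from the Efron--Stein inequality~\cite{ES}. The bound of $2\,\BRev$ on the expected minimum of two bundle values is standard and is also used in~\cite{Huang}. Charging the types of total value above $b/2$ to the grand bundle is taken from~\cite{CGMW}, as is the reduction in Section~\ref{sec:private}. To our knowledge, the new part is Lemma~\ref{lem:exchange}: the choice of the event and of the weights, and the sale to one type at prices computed from the other.

\section{Preliminaries}

\subsection{Optimal Mechanism Design}

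A type is a vector $v\in\R_{\ge0}^m$ of item values, and $v_{-j}$ is this vector without its $j$-th coordinate. A distribution $V$ of types is \emph{independent} if it is the product of its marginals. It need not be discrete.

A mechanism consists of measurable maps $\pi:\R_{\ge0}^m\to[0,1]^m$ and $p:\R_{\ge0}^m\to\R$, giving the allocation probabilities and the expected payment.\footnote{In~\cite{CGMW}, mechanisms are defined only on the support of a discrete distribution. Such a mechanism extends to all types. Take the closure of its menu, including the option of buying nothing, and give each new type a best option, with ties broken lexicographically. A best option exists because prices are bounded above by $b$ and, by incentive compatibility, also bounded below. The revenue is unchanged.} With $u(v)=\pi(v)^\top v-p(v)$, we require for all types $v,w$ that
\[
u(v)\ge \pi(w)^\top v-p(w), \qquad u(v)\ge0, \qquad p(v)\le b .
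\]
These are incentive compatibility (IC), individual rationality (IR), and the budget constraint. The last two give
\begin{equation}\label{eq:cap}
p(v)\le\min(\normone{v},\,b).
\end{equation}
$\Rev^b(V)$ is the supremum of $\E_{v\sim V}[p(v)]$ over all mechanisms.

\subsection{Simple Mechanisms}

Facing item prices $\tau_1,\dots,\tau_m\in[0,\infty]$, the buyer takes a utility-maximizing set among those costing at most $b$. As usual, ties are broken in favor of the seller. An infinite price withholds the item, and we read $\infty\cdot0$ as $0$. $\SRev^b(V)$ is the supremum of the expected revenue over all item prices. The proof of Theorem~\ref{thm:main} needs only one fact about this buyer:
\begin{equation}\label{eq:afford}
\text{a type $v$ with $\normone{v}\le b$ pays } \sum_j \tau_j\,\one[\tau_j\le v_j].
\end{equation}
Indeed, the items with $\tau_j\le v_j$ cost at most $\normone{v}$ in total, so he can afford them all. For the grand bundle,
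\[
\BRev^b(V)=\sup_{0\le t\le b}\; t\cdot\Pr_{v\sim V}[\normone{v}\ge t].
\]

\section{Public Budget}\label{sec:public}

\noindent{\bf Theorem~\ref{thm:main}.~}
{\em If $V$ is independent, then $\Rev^b(V) \le \SRev^b(V) + 6\,\BRev^b(V)$.}

\paragraph{\bf Overview of Our Approach.}
Fix a mechanism $(\pi,p)$. Draw $v$ and $v'$ independently from $V$, and define
\[
S=\normone{v},\qquad S'=\normone{v'},\qquad \Low=\{S+S'\le b\},\qquad H=\frac{2SS'}{S+S'},
\]
with $0/0=0$. Let $\sigma_j(v,v')$ be the pair obtained by exchanging $v_j$ and $v'_j$. This map preserves $S+S'$, and since $V$ is independent it preserves the distribution of the pair. Hence for every measurable $F\ge0$ and every $j$,
\begin{equation}\label{eq:swap}
\E\big[F(v,v')\,\one_\Low\big]=\E\big[F(\sigma_j(v,v'))\,\one_\Low\big].
\end{equation}
This is our only use of independence across items.

The first lemma gives one upper bound on the payment for each item. The second averages these bounds and applies~\eqref{eq:swap}. The third charges what remains to the grand bundle. Throughout, $\theta$ is uniform on $[0,1]$ and independent of $(v,v')$.

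\begin{lemma}\label{lem:price}
For each item $j$ there is a price $\tau_j\in[0,\infty]$, depending only on $v_{-j}$ and $\theta$, such that for every type $v$,
\[
p(v)\le \E_\theta\big[\tau_j\,\one[\tau_j\le v_j]\big]+\normone{v_{-j}}.
\]
\end{lemma}

\begin{lemma}\label{lem:exchange}
$\E[p(v)\,\one_\Low]\le\SRev^b(V)+\E[H\,\one_\Low]$.
\end{lemma}

\begin{lemma}\label{lem:bundle}
$\E[H\,\one_\Low]+\E[p(v)\,\one_{\Low^c}]\le6\,\BRev^b(V)$.
\end{lemma}

\begin{proof}[of Theorem~\ref{thm:main}]
Lemmas~\ref{lem:exchange} and~\ref{lem:bundle} together give $\E[p(v)]\le\SRev^b(V)+6\,\BRev^b(V)$, and the mechanism was arbitrary. \qed
\end{proof}

\subsection{Proof of Lemma~\ref{lem:price}}

Fix $v_{-j}$ and put $a(x)=\pi_j(x,v_{-j})$. For $x<y$, the two IC constraints between the types $(x,v_{-j})$ and $(y,v_{-j})$ say that
\[
(y-x)\,a(x)\le u(y,v_{-j})-u(x,v_{-j})\le(y-x)\,a(y).
\]
So $a$ is nondecreasing and $u(v)-u(0,v_{-j})=\int_0^{v_j}a(x)\,dx$. Since $u(0,v_{-j})\ge0$ and the other items are allocated with probability at most $1$,
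\[
p(v)=\pi(v)^\top v-u(v)\le\int_0^{v_j}\big(a(v_j)-a(x)\big)\,dx+\normone{v_{-j}}.
\]
Let $\tau_j=\inf\{x\ge0: a(x)\ge\theta\}$, with $\inf\emptyset=\infty$. For $0\le x\le v_j$,
\[
a(v_j)-a(x)=\Pr_\theta[a(x)<\theta\le a(v_j)]\le\Pr_\theta[x\le\tau_j\le v_j].
\]
The integral of the right side over $x\in[0,v_j]$ is $\E_\theta\big[\tau_j\,\one[\tau_j\le v_j]\big]$. \qed

\subsection{Proof of Lemma~\ref{lem:exchange}}

Average the $m$ bounds of Lemma~\ref{lem:price} with the weights $(v_j+v'_j)/(S+S')$. The weights sum to $1$, and each is at most $1$, so
\[
p(v)\le\sum_j\E_\theta\big[\tau_j\,\one[\tau_j\le v_j]\big]+\sum_j\frac{(v_j+v'_j)\,\normone{v_{-j}}}{S+S'}.
\]
(This also holds when $S+S'=0$, since then $p(v)\le0$.) Multiply by $\one_\Low$ and take expectations. The exchange $\sigma_j$ does not change $\tau_j$, $\normone{v_{-j}}$ or $S+S'$. By~\eqref{eq:swap}, we may therefore replace $v_j$ by $v'_j$ in the $j$-th term of each sum:
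\[
\E[p(v)\,\one_\Low]\le
\E\Big[\one_\Low\sum_j\tau_j\,\one[\tau_j\le v'_j]\Big]
+\E\Big[\one_\Low\sum_j\frac{2v'_j\,\normone{v_{-j}}}{S+S'}\Big].
\]
The second sum is at most $H$, because $\normone{v_{-j}}\le S$ and $\sum_j v'_j=S'$.

For the first term, condition on $v$ and $\theta$. This fixes the prices $\tau_1,\dots,\tau_m$, while $v'$ still has distribution $V$. Offer these prices to the type $v'$. On $\Low$ we have $S'\le b$, so by~\eqref{eq:afford} he pays exactly the first sum. Outside $\Low$ his payment is nonnegative. The first term is thus at most $\SRev^b(V)$. \qed

\subsection{Proof of Lemma~\ref{lem:bundle}}

For every pair $(v,v')$,
\[
H\,\one_\Low+p(v)\,\one_{\Low^c}\le2\min(S,S',b)+b\cdot\one[S>b/2].
\]
On $\Low$, this holds because $H\le2\min(S,S')$ and $S,S'\le b$. Outside $\Low$ we use~\eqref{eq:cap}. If $S>b/2$, then $p(v)\le b$ suffices. Otherwise $S\le b/2<S'$, and $p(v)\le S=\min(S,S',b)$.

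Let $R=\BRev^b(V)$, so that $\Pr[S\ge t]\le R/t$ for $0<t\le b$. Then $b\Pr[S>b/2]\le2R$, and
\[
\E[\min(S,S',b)]=\int_0^b\Pr[S\ge t]^2\,dt\le\int_0^\infty\min(1,R/t)^2\,dt=2R.
\]
The total is at most $2\cdot2R+2R=6R$. \qed

\section{Public Budget and Weakly Correlated Valuations}\label{sec:weak}

Let $V$ be independent, and let $c>0$ satisfy $\rho=\Pr_{v\sim V}[\normone{v}\le c]>0$. The distribution $\widehat V$ of $v\sim V$ conditioned on $\normone{v}\le c$ is called \emph{weakly correlated} in~\cite{CGMW}.

\begin{proof}[of Corollary~\ref{cor:weak}]
No type in the support of $\widehat V$ ever pays more than $c$. If $b>c$, lowering the budget to $c$ therefore changes none of the three revenues, so we may assume $b\le c$.

Draw $v,v'$ independently from $\widehat V$. On $\Low$, both $S$ and $S'$ are at most $c$. The distribution of $(v,v')$ restricted to $\Low$ is therefore $\rho^{-2}$ times the restriction of $V\times V$ to $\Low$. Hence~\eqref{eq:swap} still holds, and Section~\ref{sec:public} applies unchanged. \qed
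\end{proof}

\begin{remark}
In the arXiv version of~\cite{CGMW}, the proofs of this corollary and of the bound $5\,\SRev^b+6\,\BRev^b$ use a lemma (Appendix~D there) stating that $\widehat V$ is stochastically increasing in $c$. That lemma is false as stated. If $v_1$ is uniform on $\{0,2\}$ and $v_2$ is uniform on $\{0,3\}$, the conditional probability that $v_1=2$ is $1/2$ for $c=2$ and $1/3$ for $c=3$. Their first proof of the main theorem does not use the lemma, and the argument above shows that both conclusions are true. We have not checked the journal version on this point.
\end{remark}

\section{Private Budget}\label{sec:private}

Now the budget is drawn from a distribution $B$, independently of the values, and is known only to the buyer. The superscript $B$ denotes the corresponding optimal revenues. We assume that $B$ has a density $g$ and distribution function $G$, with $g/(1-G)$ nondecreasing. For completeness we recall the reduction of~\cite{CGMW} to the public budget $b^*=\E[b]$.

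\begin{proof}[of Corollary~\ref{cor:private}]
Multiplying allocations and payments by a common factor in $(0,1]$ preserves IC and IR. Hence $\Rev^b(V)\le\max(1,b/b^*)\,\Rev^{b^*}(V)$. Revealing the budget can only help the seller, so
\[
\Rev^B(V)\le\E_{b\sim B}[\Rev^b(V)]\le2\,\Rev^{b^*}(V).
\]
The function $\Lambda=-\ln(1-G)$ is convex and $\E[\Lambda(b)]=1$. Jensen's inequality gives $\Lambda(b^*)\le1$, that is, $\Pr[b\ge b^*]\ge1/e$.

At fixed prices, raising the budget above $b^*$ cannot lower the payment, because every newly affordable choice costs more than $b^*$. Thus $\SRev^{b^*}(V)\le e\,\SRev^B(V)$ and $\BRev^{b^*}(V)\le e\,\BRev^B(V)$. Now apply Theorem~\ref{thm:main} with budget $b^*$. \qed
\end{proof}

\section{Conclusion and Future Directions}

For one additive buyer with independent values and a public budget, the guarantee of~\cite{CGMW} follows from Myerson's identity and an exchange between two independent types. By Appendix~\ref{apx:four}, the worst-case ratio of $\Rev^b$ to $\max(\SRev^b,\BRev^b)$ is at most $5$. It is at least $2.11$, by Huang's example with bounded values~\cite{Huang} and a budget too large to bind.

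\medskip
\noindent{\bf Question 1.~}
{\em Is the worst-case ratio with a public budget larger than the worst-case ratio without one?}
\medskip

Cheng et al.\ also asked about several buyers, a setting we have not treated.

\medskip
\noindent{\bf Question 2.~}
{\em Does the exchange argument extend to several additive buyers with public budgets?}

\appendix
\section{A Sharper Constant in Lemma~\ref{lem:bundle}}\label{apx:four}

This appendix is not needed for Theorem~\ref{thm:main}. The next lemma does not use independence across items, so it can replace Lemma~\ref{lem:bundle} throughout. Doing so turns $6$ into $4$ in Theorem~\ref{thm:main} and in both corollaries.

\begin{lemma}
$\E[H\,\one_\Low]+\E[p(v)\,\one_{\Low^c}]\le4\,\BRev^b(V)$.
\end{lemma}

\begin{proof}
Let $R=\BRev^b(V)$, $Z=\min(S,b)$ and $Z'=\min(S',b)$. Define
\[
h(x,y)=\frac{2xy}{x+y},\qquad \phi(z)=\frac{\max(2z-b,0)^2}{2b}.
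\]
On $\Low$ we have $H=h(Z,Z')$. By~\eqref{eq:cap} and the symmetry between $v$ and $v'$,
\[
\E[p(v)\,\one_{\Low^c}]\le\E\Big[\frac{Z+Z'}{2}\,\one_{\Low^c}\Big].
\]
Outside $\Low$ we have $Z+Z'\ge b$, hence $|Z-Z'|\le2\max(Z,Z')-b$, and so
\[
\frac{Z+Z'}{2}=h(Z,Z')+\frac{(Z-Z')^2}{2(Z+Z')}\le h(Z,Z')+\phi(Z)+\phi(Z').
\]
The left side of the lemma is therefore at most $\E[h(Z,Z')]+2\,\E[\phi(Z)]$.

For all $t>0$ we have $\Pr[Z\ge t]\le\min(1,R/t)$. Thus $Z$ is stochastically dominated by $R/U$, where $U$ is uniform on $(0,1]$. Since $h$ is nondecreasing in each argument and $Z,Z'$ are independent,
\[
\E[h(Z,Z')]\le\int_0^1\!\!\int_0^1\frac{2R}{x+y}\,dx\,dy=(4\ln2)\,R.
\]
The same tail bound gives
\[
\E[\phi(Z)]=\int_{b/2}^b\phi'(t)\Pr[Z\ge t]\,dt\le\int_{b/2}^b\frac{2(2t-b)}{b}\cdot\frac{R}{t}\,dt=(2-2\ln2)\,R.
\]
The total is $(4\ln2)R+2(2-2\ln2)R=4R$. \qed
\end{proof}

\end{document}
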